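# On a rank criterion for Lipschitz continuity of projections onto moving polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize local Lipschitz continuity of the projection onto a polyhedron in a Hilbert space when both sides of the constraints depend on a parameter. It holds exactly when the distance to the polyhedron is Lipschitz and a change of parameter alters the rank of the constraints active at the projection only on a proportionally thin set of points. No constraint qualification is needed. We also remove the stable representation hypothesis from a theorem of Bednarczuk and Rutkowski and, for convex parameter sets, determine the Lipschitz constant up to a factor $\sqrt2$.

## 1. Introduction

The projection of a point onto a closed convex set is Hölder continuous in the set with exponent $1/2$ [1], and this exponent cannot be improved in general. For polyhedra with fixed normals, the projection is Lipschitz in the right-hand sides [23]; see [6] for Lipschitz moduli in convex quadratic programming. When the normals move, Lipschitz continuity can fail even under Slater's condition [20]. The classical positive results assume linear independence of the active normals [9], or smooth data and a constant rank condition [12, 13, 18]. A recent account is given in [14].

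Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal D$ is a nonempty subset of a normed space. For finitely many functions $f_i:\mathcal D\to\mathbb R$ and $g_i:\mathcal D\to\mathcal H$, put
$$
C(p):=\{x\in\mathcal H\mid \langle x\mid g_i(p)\rangle=f_i(p),\ i\in I_1,\quad \langle x\mid g_i(p)\rangle\le f_i(p),\ i\in I_2\}.\tag{1.1}
$$
If $C(p)\ne\emptyset$, let $P(v,p)$ be the projection of $v$ onto $C(p)$. Fix $(\bar v,\bar p)$ and let $\bar x:=P(\bar v,\bar p)$. We ask when the estimate
$$
\|(v_1-v_2)-2[P(v_1,p_1)-P(v_2,p_2)]\|\le\|v_1-v_2\|+\ell^0\|p_1-p_2\|\tag{1.2}
$$
holds near $(\bar v,\bar p)$.

Bednarczuk and Rutkowski [3, Theorem 6.4] proved (1.2) for locally Lipschitz data and $\bar v\notin C(\bar p)$. They assume that some representation of $C(\cdot)$ satisfies the relaxed constant rank constraint qualification (RCRCQ) of [16] and is, in addition, stable. Both notions are recalled in Section 4. The following planar variant of Robinson's example [20] shows that the normals alone cannot decide whether (1.2) holds.

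**Example 1.1.** Let $p=(s,t)\in[0,\infty)\times\mathbb R$, $\bar p=(0,0)$, $\bar v=(0,1)$ and
$$
C(p)=\{x\in\mathbb R^2\mid x_2\le0,\ x_2+sx_1\le t\}.
$$
Then $P(\bar v,(s,0))=(0,0)$ and $P(\bar v,(s,-s^2))=(-s,0)$, so (1.2) fails. If $t$ is fixed at $0$, the normals are the same, but (1.2) holds (Example 6.7).

Necessary and sufficient conditions are available in more general frameworks. When $C(\cdot)$ is Lipschitz-like, Mordukhovich, Nghia and Pham [17, Theorem 6.5] show that (1.2) is equivalent to Lipschitz-like behaviour of the graph of the normal cone mapping. Under a basic constraint qualification, Benko and Rockafellar [4, Theorem 1.2] characterize full stability through graphical derivatives of the solution mapping. In our setting, both criteria require a Lipschitz-type bound on the graph of $P$ or on a linear image of it.

The criterion of this paper involves only the distance from $v$ to $C(p)$ and one integer, the rank $r(v,p)$ of the constraints active at $P(v,p)$. Theorem 6.1 states that (1.2) holds if and only if, locally and for some $\ell$,

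- $\operatorname{dist}(v,C(p))$ is $\ell$-Lipschitz in $p$, and
- within distance $\ell\|p-q\|$ of every $v$ there is a point $w$ with $r(w,p)=r(w,q)$.

Neither condition depends on the representation (1.1), and nothing is assumed about $\mathcal D$, $f_i$ or $g_i$.

The proof starts from a fact known in statistics: the divergence of a polyhedral projection is almost everywhere the dimension of the face on which it lands [15, 22]. We read this as a Poisson equation for the difference of two squared distance functions. A gradient estimate then gives the required bound up to a logarithm, and semialgebraic geometry removes the logarithm. We are not aware of an earlier use of this argument in stability theory.

Two further results give conditions that are easier to test. By Theorem 6.4, RCRCQ and nonemptiness of $C(p)$ already imply (1.2), so the stability hypothesis of [3] can be deleted. Theorem 6.5 determines the best $\ell^0$ within a factor $\sqrt2$ on convex parameter sets. For polytopes satisfying Slater's condition, the test reduces to a bound on the speed of the vertices.

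Section 2 fixes notation. Section 3 contains the central inequality, which compares the projections onto two polyhedra. Sections 4 and 5 prepare the results on RCRCQ and on convex parameter sets. The theorems and examples are in Section 6, followed by closing remarks in Section 7. Four auxiliary lemmas are proved in the Appendix.

## 2. Underlying facts

Except when RCRCQ is discussed, we write each equation in (1.1) as two inequalities, and $m$ denotes the resulting number of inequalities. An *$m$-polyhedron* is a nonempty set
$$
C=\{x\in\mathcal H\mid\langle x\mid g_i\rangle\le f_i,\ i=1,\dots,m\}.
$$
We write $P_C$ for the projection onto $C$, $d_C$ for the distance to $C$, and $I_C(x)$ for the set of indices active at $x\in C$. Balls $B(z,s)$ are open. A *slab of half-width $\delta$* is a set $\{y\mid|\langle y\mid e\rangle-c|\le\delta\}$ with $\|e\|=1$.

For $J\subset\{1,\dots,m\}$, let $M_J$ be the linear span and $N_J$ the convex cone generated by $g_i$, $i\in J$. Both equal $\{0\}$ if $J=\emptyset$. The normal cone to $C$ at $x$ is $N(x;C)=N_{I_C(x)}$ [7, Theorem 6.40], and $x=P_C(v)$ if and only if $x\in C$ and $v-x\in N(x;C)$.

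**Definition 2.1.** The *active rank* of $C$ at $v\in\mathcal H$ is
$$
r_C(v):=\dim N(P_C(v);C)=\operatorname{rank}\{g_i,\ i\in I_C(P_C(v))\}.
$$
The *cells* of $C$ are the nonempty sets
$$
Q_J:=\{x\in C\mid I_C(x)=J\}+N_J .
$$
The *rank* of the cell $Q_J$ is $\dim M_J$.

We have $v\in Q_J$ exactly when $I_C(P_C(v))=J$. Thus the cells partition $\mathcal H$ into at most $2^m$ convex sets, whose closures form the normal manifold of Robinson [21]. They are the level sets of $v\mapsto N(P_C(v);C)$, so they depend only on the set $C$.

For $v\in Q_J$ we have $v-P_C(v)\in M_J$, and the active equations determine the component $a_J$ of $P_C(v)$ in $M_J$. Hence
$$
r_C(v)=\dim M_J,\qquad P_C(v)=a_J+P_{M_J^\perp}(v)\qquad(v\in Q_J).\tag{2.1}
$$
For $C=C(p)$ we write $I_p(x)$, $M_J(p)$, $N_J(p)$, $a_J(p)$ and $r(v,p)$.

We call $P$ *Lipschitz stable* at $(\bar v,\bar p)$ if there are neighbourhoods $W$ of $\bar v$ and $U$ of $\bar p$ in $\mathcal D$, and a constant $\ell^0$, such that $C(p)\neq\emptyset$ on $U$ and (1.2) holds on $W\times U$.

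**Proposition 2.2.** *Estimate (1.2) holds on $W\times U$ with $\ell^0=2\Lambda$ if and only if*
$$
\|P(v,p)-P(v,q)\|\le\Lambda\|p-q\|\qquad(v\in W,\ p,q\in U).\tag{2.2}
$$

*Proof.* Taking $v_1=v_2$ in (1.2) gives (2.2). Conversely, $v\mapsto v-2P(v,p_1)$ is nonexpansive, so the left side of (1.2) is at most $\|v_1-v_2\|+2\|P(v_2,p_1)-P(v_2,p_2)\|$. ∎

**Proposition 2.3.** *Let $f_i,g_i$ be continuous at $p$ and let $x=P(v,p)$. If $\operatorname{dist}(x,C(q))\to0$ as $q\to p$, then $P$ is continuous at $(v,p)$.*

*Proof.* Let $q_\nu\to p$ and $x_\nu=P(v,q_\nu)$. The hypothesis gives $\limsup\|v-x_\nu\|\le\|v-x\|$. Every weak cluster point of $(x_\nu)$ lies in $C(p)$, so it equals $x$. Weak convergence and the norm bound give $x_\nu\to x$. Finally, $P$ is nonexpansive in $v$. ∎

## 3. Active rank and comparison of projections

In this section $C$ and $C'$ are arbitrary $m$-polyhedra. Primes mark the objects belonging to $C'$.

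**Definition 3.1.** Let $W\subset\mathcal H$ be open. The *rank gap* $\rho_W(C,C')$ is the supremum of the radii of balls contained in some set $W\cap Q\cap Q'$, where $Q$ and $Q'$ are cells of $C$ and $C'$ of different ranks. It is $0$ if there is no such ball.

**Proposition 3.2.** *Suppose that $\|P_C(y)-P_{C'}(y)\|\le\delta$ for all $y\in W$. Then $\rho_W(C,C')\le\delta$, and the set $\{y\in W\mid r_C(y)\ne r_{C'}(y)\}$ is covered by at most $4^m$ slabs of half-width $\delta$.*

*Proof.* Take cells $Q_J$ and $Q'_{J'}$ with, say, $\dim M_J>\dim M'_{J'}$. There is a unit vector $e\in M_J$ orthogonal to $M'_{J'}$. For $y\in W\cap Q_J\cap Q'_{J'}$, formula (2.1) gives
$$
|\langle y-a_J\mid e\rangle|=|\langle P_{C'}(y)-P_C(y)\mid e\rangle|\le\delta .
$$
So each of these at most $4^m$ intersections lies in a slab of half-width $\delta$. ∎

The next proposition is the converse. Its constant involves no condition number of either system of constraints.

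**Proposition 3.3.** *For every $m$ there is a constant $K_m$ such that, for all $m$-polyhedra $C,C'$ in any Hilbert space and every ball $B=B(v,t)$,*
$$
\|P_C(v)-P_{C'}(v)\|\le K_m\Big(\frac1t\sup_{B}|d_C^2-d_{C'}^2|+\rho_B(C,C')\Big).\tag{3.1}
$$

*Proof.* *Step 1: reduction to finite dimensions.* Both sides of (3.1) are invariant under translations and homogeneous of degree one under dilations. So let $v=0$ and $t=1$.

Let $E$ be the span of the normals of both systems, and let $n=\dim E\le2m$. If $n=0$, then $C=C'=\mathcal H$. Otherwise, both polyhedra and all their cells are invariant under translations by $E^\perp$. Replacing $\mathcal H,C,C'$ by $E,C\cap E,C'\cap E$ therefore preserves the left side of (3.1) and does not increase the right side.

It suffices to find a constant for each fixed $n\le 2m$, with $\mathcal H=\mathbb R^n$. Write $B_\tau=B(0,\tau)$ and
$$
\rho:=\rho_{B_1}(C,C'),\qquad \varepsilon(C,C'):=\sup_{B_1}|d_C^2-d_{C'}^2|+\rho .
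$$

*Step 2: a bound with a logarithm.* Let $h=\frac12(d_C^2-d_{C'}^2)$. Since $\nabla(\frac12d_C^2)=\mathrm{Id}-P_C$, the gradient $\nabla h=P_{C'}-P_C$ is Lipschitz. The boundary of a convex set has measure zero, so taking traces in (2.1) yields
$$
\Delta h=r_C-r_{C'}\quad\text{almost everywhere.}\tag{3.2}
$$

Let $0<\tau\le1$. The part of $B_\tau$ where $r_C\ne r_{C'}$ is a union of at most $4^m$ convex sets, none of which contains a ball of radius greater than $\rho$. By Lemma 8.2, each has volume at most $n\rho|B_\tau|/\tau$. Since $|r_C-r_{C'}|\le n$,
$$
\frac1{|B_\tau|}\int_{B_\tau}|\Delta h|\le 4^mn^2\min\{1,\rho/\tau\}.
$$
For $s>0$ we have $\int_0^1\min\{1,s/\tau\}\,d\tau\le s(1+\ln^+(1/s))$. Hence Lemma 8.3 gives, with $c=n+4^mn^2$,
$$
\|P_C(0)-P_{C'}(0)\|\le c\,s\big(1+\ln^+(1/s)\big)\quad\text{whenever }\varepsilon(C,C')\le s.\tag{3.3}
$$

*Step 3: removal of the logarithm.* For $s>0$ define
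$$
\Phi(s):=\sup\{\|P_C(0)-P_{C'}(0)\|\mid C,C'\text{ are }m\text{-polyhedra in }\mathbb R^n,\ \varepsilon(C,C')\le s\}.
$$
By (3.3), $0\le\Phi(s)\le cs(1+\ln^+(1/s))$.

A pair of systems is given by $2m(n+1)$ real coefficients. The statements "$C\ne\emptyset$", "$x=P_C(y)$", "$y\in Q_J$" and "$\dim M_J=k$" are first-order formulas over the ordered field $\mathbb R$ in $x$, $y$ and these coefficients. Inclusion of a ball in a set so defined is again first-order, and so is the definition of a supremum. By the Tarski–Seidenberg theorem [5, Chapter 2], $\varepsilon$ is a semialgebraic function of the coefficients, and $\Phi$ is a semialgebraic function of $s$.

A semialgebraic function on $(0,\infty)$ either vanishes near $0$ or equals $as^\theta(1+o(1))$ as $s\downarrow0$, with $a\ne0$ and $\theta\in\mathbb Q$ (Puiseux expansion; see e.g. [8]). The bound on $\Phi$ excludes $\theta<1$. Thus $\Phi(s)/s$ is bounded near $0$, and by (3.3) it is also bounded away from $0$. So $\Phi(s)\le Ks$ for all $s>0$, where $K$ depends only on $m$ and $n$. Letting $s\downarrow\varepsilon(C,C')$ proves (3.1). ∎

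## 4. RCRCQ and right-hand side perturbations

Here we keep the equations in (1.1) and assume that the data are locally Lipschitz. An *equivalent representation* is another finite system with locally Lipschitz data that defines the same sets $C(p)$.

**Definition 4.1** ([16], [3, Definitions 3.1 and 5.2]). A representation satisfies *RCRCQ* at $(\bar p,\bar x)$ if $\operatorname{rank}\{g_i(p),\ i\in J\}$ is constant near $\bar p$ whenever $I_1\subset J\subset I_{\bar p}(\bar x)$. It is *stable* at $(\bar p,\bar v,\bar x)$ if some $\bar K\subset I_{\bar p}(\bar x)\cap I_2$ has the following two properties.

1. The vectors $g_i(\bar p)$, $i\in I_1\cup\bar K$, are linearly independent, and $\bar v-\bar x$ is a combination of them with positive coefficients on $\bar K$.
2. If $I_1\cup\bar K\subset J\subset I_{\bar p}(\bar x)$ and $g_i(\bar p)$, $i\in J$, are linearly independent, then the distance from $\bar x$ to $\{x\in C(p)\mid J\subset I_p(x)\}$ tends to $0$ as $p\to\bar p$.

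Stability requires certain faces to persist as $p$ moves. We avoid this requirement by converting a change of the normals into a change of $v$ and of the right-hand sides. This device is classical for linear systems [19]. Step 2 below is the theorem of Yen [23], with a constant that RCRCQ makes uniform in the parameter.

**Proposition 4.2.** *Assume that all constraints are active at $(\bar p,\bar x)$, that RCRCQ holds there, and that $C(p)\ne\emptyset$ near $\bar p$. There are a neighbourhood $U$ of $\bar p$ and $\kappa>0$ such that, for all $v\in\mathcal H$, $p,q\in U$ and $x=P(v,p)$,*
$$
\|P(v,q)-x\|\le\kappa\big(\ell_f+\ell_g\|x\|+\ell_g\|v-x\|\big)\|p-q\|.\tag{4.1}
$$
*Here $\ell_f$ and $\ell_g$ are Lipschitz constants on $U$ of $f=(f_i)$ and $g=(g_i)$ for the Euclidean product norms.*

*Proof.* *Step 1: bounded multipliers.* Choose $J_1\subset I_1$ such that $g_i(\bar p)$, $i\in J_1$, form a basis of $M_{I_1}(\bar p)$. Let $\mathcal B$ be the family of sets $J=J_1\cup J_2$, with $J_2\subset I_2$, for which $g_i(\bar p)$, $i\in J$, are linearly independent. By continuity, there are $U$ and $\kappa$ with
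$$
\|\lambda\|\le\kappa\Big\|\sum_{i\in J}\lambda_ig_i(p)\Big\|\qquad(p\in U,\ J\in\mathcal B,\ \lambda\in\mathbb R^J).\tag{4.2}
$$
Shrink $U$ so that on $U$ the data are Lipschitz, $C(p)\neq\emptyset$, and the ranks in RCRCQ are constant. Then $J_1$ indexes a basis of $M_{I_1}(p)$ for every $p\in U$. Moreover, a set $J_1\cup J_2$ is independent at $p$ if and only if it belongs to $\mathcal B$.

Let $C(p,b)$ be the set (1.1) with $f(p)$ replaced by $b$. Suppose it is nonempty, and let $z$ be the projection of $v$ onto it. Carathéodory's theorem, applied modulo $M_{I_1}(p)$, gives $J\in\mathcal B$ and $\lambda\in\mathbb R^J$ with
$$
v-z=\sum_{i\in J}\lambda_ig_i(p),\qquad\langle z\mid g_i(p)\rangle=b_i\quad(i\in J),\tag{4.3}
$$
and $\lambda_i\ge0$ for $i\in J\cap I_2$.

*Step 2: moving the right-hand side.* Fix $v$ and $p\in U$. For $J\in\mathcal B$, system (4.3) has a unique solution $(z_J(b),\lambda_J(b))$, which is affine in $b$. By (4.2), its increments satisfy
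$$
\|z-z'\|^2=-\sum_{i\in J}(\lambda_i-\lambda_i')(b_i-b_i')\le\kappa\|z-z'\|\,\|b-b'\|.
$$
So $z_J$ is $\kappa$-Lipschitz.

Consider the set of $b$ for which $z_J(b)\in C(p,b)$ and $\lambda_J(b)$ is nonnegative on $J\cap I_2$. It is closed and convex, and $z_J(b)=P_{C(p,b)}(v)$ on it. By Step 1, these finitely many sets cover the convex set $\{b\mid C(p,b)\ne\emptyset\}$. Subdividing segments shows that $b\mapsto P_{C(p,b)}(v)$ is $\kappa$-Lipschitz on this set.

*Step 3: moving the normals.* Let $x=P(v,p)$ and write $v-x=\sum_{i\in J}\lambda_ig_i(p)$ as in Step 1. Put
$$
v':=x+\sum_{i\in J}\lambda_ig_i(q),\qquad b_i:=f_i(p)+\langle x\mid g_i(q)-g_i(p)\rangle\quad(i\in I_1\cup I_2).
$$
The residuals of $x$ in the systems defining $C(p)$ and $C(q,b)$ coincide. Hence $x=P_{C(q,b)}(v')$. Nonexpansiveness and Step 2, applied at $q$, give
$$
\|x-P(v,q)\|\le\|v-v'\|+\kappa\|b-f(q)\|.
$$
By (4.2), $\|v-v'\|\le\kappa\ell_g\|v-x\|\|p-q\|$. Also $\|b-f(q)\|\le(\ell_f+\ell_g\|x\|)\|p-q\|$. This proves (4.1). ∎

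## 5. Skeleta

In this section $W\subset\mathcal H$ and $U\subset\mathcal D$ are open, the data are continuous on $U$, and $C(p)\ne\emptyset$ for $p\in U$. The skeleta of $C(p)$ and of its normal fan are
$$
S_k(p):=\{x\in C(p)\mid\dim N(x;C(p))\ge k\},
$$
$$
T_k(p):=\bigcup\{N(x;C(p))\mid x\in C(p),\ \dim N(x;C(p))\le k\}.
$$
Thus $S_0(p)=C(p)$, and in $\mathbb R^n$ the set $S_n(p)$ consists of the vertices.

**Definition 5.1.** The *speed* of a multifunction $\mathcal F$ at $p$ and $y\in\mathcal F(p)$ is
$$
\operatorname{sp}\mathcal F(p,y):=\limsup_{q\to p,\ q\ne p}\frac{\operatorname{dist}(y,\mathcal F(q))}{\|q-p\|},
$$
with value $0$ if $p$ is isolated. Put
$$
\alpha:=\sup\operatorname{sp}S_k(p,P(v,p)),\qquad\beta:=\sup\operatorname{sp}T_k(p,v-P(v,p)).
$$
The suprema run over $(v,p)\in W\times U$ and over all $k$ for which the indicated point lies in $S_k(p)$, respectively $T_k(p)$.

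Finite speed is the Lipschitz lower semicontinuity of [10].

**Proposition 5.2.** *If (2.2) holds, then $\max\{\alpha,\beta\}\le\Lambda$.*

*Proof.* Fix $(v,p)\in W\times U$. Put $x=P(v,p)$, $u=v-x$ and $\delta=\Lambda\|q-p\|$.

Let $x\in S_k(p)$. The case $k=0$ is clear, so let $k\ge1$ and $M=\operatorname{span}N(x;C(p))$. The set $W\cap(x+N(x;C(p)))$ contains a ball $Y$ of the affine space $x+M$, and $P(\cdot,p)=x$ on $Y$.

Suppose that $r(y,q)<k$ for all $y\in Y$. For each $J$ with $\dim M_J(q)<k$, choose a unit vector $e_J\in M\cap M_J(q)^\perp$. If $y\in Y$ lies in the cell of $C(q)$ indexed by $J$, then
$$
|\langle y-x\mid e_J\rangle|=|\langle P(y,q)-x\mid e_J\rangle|\le\delta .
$$
By Lemma 8.1, the radius of $Y$ is at most $2^m\delta$. This is false for $q$ close to $p$. For such $q$, some $P(y,q)$ therefore lies in $S_k(q)$, and it is within $\delta$ of $x$. Hence $\alpha\le\Lambda$.

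Now let $u\in N(x';C(p))$, where this cone has dimension at most $k$, and let $M=N(x';C(p))^\perp$. The set
$$
F:=\{z\in C(p)\mid u\in N(z;C(p))\}\tag{5.1}
$$
of maximizers of $\langle\cdot\mid u\rangle$ on $C(p)$ is convex. It contains $x$ and a ball of $x'+M$. Hence $W\cap(u+F)$ contains a ball $Y$ of a translate of $M$, and $P(y,p)=y-u$ on $Y$.

Suppose that $r(y,q)>k$ for all $y\in Y$. Since $M$ has codimension at most $k$, each $M_J(q)$ of dimension greater than $k$ contains a unit vector $e_J\in M$. For $y\in Y$ in the corresponding cell,
$$
|\langle y-u-a_J(q)\mid e_J\rangle|=|\langle P(y,p)-P(y,q)\mid e_J\rangle|\le\delta .
$$
Lemma 8.1 again excludes this for $q$ close to $p$. So some $y-P(y,q)$ lies in $T_k(q)$, and it is within $\delta$ of $u$. Hence $\beta\le\Lambda$. ∎

For the converse, put
$$
\mathcal A(p):=\{I_p(x)\mid x\in C(p)\},\qquad F_J(p):=\{x\in C(p)\mid J\subset I_p(x)\}.
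$$
Write $q\sim p$ if $\mathcal A(q)=\mathcal A(p)$ and $\dim M_J(q)=\dim M_J(p)$ for all $J$. This equivalence relation has finitely many classes. Let $\operatorname{sp}^*$ denote the speed computed along $q\sim p$ only.

We will use the implication
$$
J,J'\in\mathcal A(p),\quad J\subset J',\quad\dim M_J(p)\ge\dim M_{J'}(p)\quad\Longrightarrow\quad J=J'.\tag{5.2}
$$
Indeed, if $I_p(y)=J$ and $I_p(z)=J'$, then $y-z$ is orthogonal to $M_J(p)=M_{J'}(p)$. So all of $J'$ is active at $y$.

**Proposition 5.3.** *Let $p\in U$ and $J\in\mathcal A(p)$.*

(a) *If $x\in F_J(p)$ and $k=\dim N(x;C(p))$, then $\operatorname{sp}^*F_J(p,x)\le\operatorname{sp}S_k(p,x)$.*

(b) *If $u\in N_J(p)$, then $\operatorname{sp}^*N_J(p,u)\le\operatorname{sp}T_k(p,u)$ for some $k$ with $u\in T_k(p)$.*

*Proof.* (a) Let $q\sim p$ and $y\in S_k(q)$, with $(q,y)$ close to $(p,x)$. By continuity, $I_q(y)\subset I_p(x)$. By (5.2) at $q$, these sets are equal. Thus near $x$ the set $S_k(q)$ is contained in $F_J(q)$, which gives the claim.

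(b) The set (5.1) is convex, and the active set at the midpoint of two feasible points is the intersection of their active sets. So there is a smallest $J_0\in\mathcal A(p)$ with $u\in N_{J_0}(p)$, and $J_0\subset J$. Let $k=\dim M_{J_0}(p)$. It suffices to show that near $u$ the set $T_k(q)$ is contained in $N_{J_0}(q)$, for all $q\sim p$ close to $p$.

Otherwise there are $q_\nu\to p$ with $q_\nu\sim p$, and $u_\nu\to u$ with $u_\nu\in N_{J'}(q_\nu)$, for a fixed $J'\in\mathcal A(p)\setminus\{J_0\}$ satisfying $\dim M_{J'}(p)\le k$. By Carathéodory's theorem, along a subsequence $u_\nu$ is a nonnegative combination of linearly independent vectors $g_i(q_\nu)$, $i\in J''$, for a fixed $J''\subset J'$. Since $q_\nu\sim p$, these vectors are also independent at $p$. The coefficients are therefore bounded, and $u\in N_{J'}(p)$. Hence $J_0\subset J'$, and (5.2) gives $J_0=J'$, a contradiction. ∎

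The next proof glues estimates for fixed active sets along a segment, as in Hager [9].

**Proposition 5.4.** *Let $U$ be convex. Suppose that for all $(v,p)\in W\times U$, with $x=P(v,p)$ and $J=I_p(x)$,*
$$
\lim_{q\to p}\operatorname{dist}(x,C(q))=0,\qquad\operatorname{sp}^*F_J(p,x)\le a,\qquad\operatorname{sp}^*N_J(p,v-x)\le b .
$$
*Then (2.2) holds with $\Lambda=\sqrt{a^2+b^2}$. The same is true if $\sim$ is replaced by a finer equivalence relation with finitely many classes.*

*Proof.* Let $x=P(v,p)$, $x'=P(v,q)$, $J=I_q(x')$ and $M=M_J(q)$. The component of $x-x'$ in $M$ has norm $\operatorname{dist}(x,x'+M^\perp)$. Since $v-x'\in M$, the component in $M^\perp$ has norm $\operatorname{dist}(v-x,M)$. As $F_J(q)\subset x'+M^\perp$ and $N_J(q)\subset M$,
$$
\|x-x'\|^2\le\operatorname{dist}^2(x,F_J(q))+\operatorname{dist}^2(v-x,N_J(q)).\tag{5.3}
$$

Let $\gamma$ parametrize a segment in $U$ by arc length. By Proposition 2.3, $x(t):=P(v,\gamma(t))$ is continuous. Partition the parameter interval according to the class of $\gamma(t)$ and the set $I_{\gamma(t)}(x(t))$. By (5.3), Lemma 8.4 applies to this finite partition with $\Lambda=\sqrt{a^2+b^2}$. ∎

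## 6. Main results

**Theorem 6.1.** *Let $C(\cdot)$ be given by (1.1), with arbitrary functions $f_i,g_i$ on an arbitrary set $\mathcal D$, and let $C(p)\ne\emptyset$ near $\bar p$. For every $\bar v\in\mathcal H$, the following conditions are equivalent.*

(I) *$P$ is Lipschitz stable at $(\bar v,\bar p)$.*

(II) *There are $\ell>0$ and open neighbourhoods $W$ of $\bar v$ and $U$ of $\bar p$ such that, for all $v\in W$ and $p,q\in U$,*
$$
|\operatorname{dist}(v,C(p))-\operatorname{dist}(v,C(q))|\le\ell\|p-q\|,\tag{D}
$$
$$
r(w,p)=r(w,q)\quad\text{for some }w\text{ with }\|w-v\|\le\ell\|p-q\|.\tag{R}
$$

(III) *There are $\ell>0$ and open neighbourhoods $W$ of $\bar v$ and $U$ of $\bar p$ on which (D) holds and $\rho_W(C(p),C(q))\le\ell\|p-q\|$.*

*Proof.* (I)⇒(II). By Proposition 2.2, (2.2) holds on some $B(\bar v,2t)\times U$. Put $W=B(\bar v,t)$ and $\ell=4^m\Lambda+1$, and shrink $U$ so that $\ell\operatorname{diam}U\le t$. The triangle inequality gives (D).

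Condition (R) is trivial for $p=q$, so let $p\ne q$ and $v\in W$. By Proposition 3.2, the points of $B(\bar v,2t)$ where the two ranks differ are covered by $4^m$ slabs of half-width $\Lambda\|p-q\|$. By Lemma 8.1, these slabs do not cover the ball $B(v,\ell\|p-q\|)\subset B(\bar v,2t)$. This gives (R).

(II)⇒(III). Suppose that $B(v,s)\subset W$ lies in a cell of $C(p)$ and in a cell of $C(q)$ of different rank. Then it does not contain the point $w$ given by (R). Hence $s\le\ell\|p-q\|$.

(III)⇒(I). Choose $t>0$ with $B(\bar v,2t)\subset W$, and take $U$ bounded. By (D), $\operatorname{dist}(y,C(p))$ is bounded on $B(\bar v,2t)\times U$ by some number $d$. For $v\in B(\bar v,t)$, Proposition 3.3 on the ball $B(v,t)$ yields
$$
\|P(v,p)-P(v,q)\|\le K_m\ell\Big(\frac{2d}t+1\Big)\|p-q\|.
$$
Proposition 2.2 completes the proof. ∎

**Remark 6.2.** The same proof works with $\|p-q\|^\theta$ in place of $\|p-q\|$, for any $0<\theta\le1$. It therefore also characterizes each Hölder exponent of $P$ in the parameter.

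Recall that $C(\cdot)$ is *Lipschitz-like* around $(\bar p,\bar x)$ if, for some $\ell$, we have $\operatorname{dist}(x,C(q))\le\ell\|p-q\|$ for all $p,q$ near $\bar p$ and all $x\in C(p)$ near $\bar x$.

**Corollary 6.3.** *Let the data be continuous and let $C(\cdot)$ be Lipschitz-like around $(\bar p,\bar x)$. Then $P$ is Lipschitz stable at $(\bar v,\bar p)$ if and only if (R) holds near $(\bar v,\bar p)$ for some $\ell$.*

*Proof.* By Proposition 2.3, $P(v,p)$ is near $\bar x$ when $(v,p)$ is near $(\bar v,\bar p)$. So $\operatorname{dist}(P(v,p),C(q))\le\ell\|p-q\|$, and (D) follows. Apply Theorem 6.1. ∎

The next theorem contains [3, Theorem 6.4], since a stable representation forces $C(p)\neq\emptyset$ near $\bar p$.

**Theorem 6.4.** *Let the data be locally Lipschitz on an arbitrary set $\mathcal D$, and let $\bar v\in\mathcal H$. Suppose that some equivalent representation satisfies RCRCQ at $(\bar p,\bar x)$. Then $P$ is Lipschitz stable at $(\bar v,\bar p)$ if and only if $C(p)\ne\emptyset$ for all $p$ near $\bar p$.*

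*Proof.* Necessity is part of the definition. For sufficiency, take the representation satisfying RCRCQ and delete the constraints inactive at $(\bar p,\bar x)$. This gives nonempty sets $\tilde C(p)\supset C(p)$ with projections $\tilde P$. The normal cone at $\bar x$ is unchanged, so $\tilde P(\bar v,\bar p)=\bar x$.

Proposition 4.2 applies to $\tilde C$. Taking $p=\bar p$ in (4.1) shows that $\tilde P$ is continuous at $(\bar v,\bar p)$. Near this point, $\tilde P$ is therefore bounded and satisfies the deleted constraints, so $\tilde P=P$ there. Now (4.1) gives (2.2). ∎

On convex parameter sets there is a pointwise criterion with explicit constants.

**Theorem 6.5.** *Let $W\subset\mathcal H$ be open, and let $U$ be convex and open in $\mathcal D$. Assume that on $U$ the data are continuous and $C(p)\ne\emptyset$. Then (1.2) holds on $W\times U$ for some $\ell^0$ if and only if the speeds $\alpha$ and $\beta$ of Definition 5.1 are finite. The least such $\ell^0$ satisfies*
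$$
2\max\{\alpha,\beta\}\le\ell^0\le2\sqrt{\alpha^2+\beta^2}.
$$

*Proof.* Necessity and the lower bound follow from Propositions 2.2 and 5.2. Suppose that $\alpha$ and $\beta$ are finite. The case $k=0$ in the definition of $\alpha$ gives the first hypothesis of Proposition 5.4. Proposition 5.3 gives the other two, with $a=\alpha$ and $b=\beta$. ∎

**Corollary 6.6.** *Let $\mathcal H=\mathbb R^n$ and $I_1=\emptyset$, let $\mathcal D$ be convex, and let the data be locally Lipschitz. Assume that $C(\bar p)$ is bounded and that some $x_0$ satisfies all its inequalities strictly. Consider the following properties, each required on some neighbourhood $U$ of $\bar p$.*

(i) *For every bounded $W$, (1.2) holds on $W\times U$ with some $\ell^0$.*

(ii) *There is a constant $a$ with $\operatorname{sp}S_n(p,w)\le a$ for all $p\in U$ and all vertices $w$ of $C(p)$.*

(iii) *$C(p)=\operatorname{conv}\{w_1(p),\dots,w_N(p)\}$ for some Lipschitz maps $w_j:U\to\mathbb R^n$.*

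*Then (iii)⇒(i)⇔(ii). If $\mathcal D$ is a semialgebraic subset of a Euclidean space and the data are semialgebraic, all three properties are equivalent.*

*Proof.* Let $U$ be the intersection of $\mathcal D$ with a small ball around $\bar p$. Then the sets $C(p)$, $p\in U$, are uniformly bounded, and $x_0$ has slack at least some $\sigma>0$ in all their constraints. Moving $x\in C(p)$ towards $x_0$ shows that $\operatorname{dist}(x,C(q))\to0$ as $q\to p$.

Let $W$ be bounded and open, $v\in W$, $x=P(v,p)$ and $J=I_p(x)$. If $v-x=\sum_{i\in J}\lambda_ig_i(p)$ with $\lambda_i\ge0$, then $\sigma\sum_i\lambda_i\le\langle v-x\mid x-x_0\rangle$. So the multipliers are uniformly bounded. Comparing $v-x$ with $\sum_{i\in J}\lambda_ig_i(q)$ bounds $\operatorname{sp}^*N_J(p,v-x)$ uniformly. By Proposition 5.4, property (i) follows once $\operatorname{sp}^*F_J(p,x)$ is uniformly bounded.

(ii)⇒(i). The point $x$ is a convex combination of vertices lying in $F_J(p)$. Proposition 5.3(a) and convexity of $\operatorname{dist}(\cdot,F_J(q))$ give $\operatorname{sp}^*F_J(p,x)\le a$.

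(iii)⇒(i). Refine $\sim$ by requiring $I_q(w_j(q))=I_p(w_j(p))$ for all $j$. Write $x=\sum_j\mu_jw_j(p)$ as a convex combination. Each $w_j(p)$ with $\mu_j>0$ lies in $F_J(p)$. Hence $\sum_j\mu_jw_j(q)\in F_J(q)$ for $q\sim p$, which gives the required bound.

(i)⇒(ii). Apply Proposition 5.2 with a ball $W$ containing all the sets $C(p)$, $p\in U$.

Finally, assume (i) and (ii) in the semialgebraic case. The classes of $\sim$ in $U$ are bounded semialgebraic sets. By Kurdyka's theorem [11], each is a finite union of sets $E$ in which any two points $p,q$ are joined by a curve in $E$ of length at most $c\|p-q\|$, for a constant $c$.

On such a set $E$, each $J\in\mathcal A(p)$ of rank $n$ defines a vertex $w_J(p)$, with $F_J(p)=\{w_J(p)\}$, and every vertex arises in this way. By Proposition 5.3(a) and Lemma 8.4, $w_J$ is $ca$-Lipschitz on $E$. Extend it coordinatewise to a bounded Lipschitz map $\tilde w$ on $U$. By (i), $p\mapsto P(\tilde w(p),p)$ is a Lipschitz selection of $C(\cdot)$ that agrees with $w_J$ on $E$. These finitely many selections give (iii). ∎

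The first example applies the rank criterion where RCRCQ is not available.

**Example 6.7.** Let $\mathcal D$ be arbitrary, $\bar v=(0,1)$ and
$$
C(p)=\{x\in\mathbb R^2\mid x_2\le0,\ x_2+s(p)(x_1-c(p))\le0\}.
$$
Assume that $s\ge0$, that $s$ and the product $sc$ are Lipschitz, that $s(\bar p)=c(\bar p)=0$, and that $c$ is continuous at $\bar p$. Then $P$ is Lipschitz stable at $(\bar v,\bar p)$ if and only if, for some $\ell$,
$$
\mu:=\min\{s(p),s(q),|c(p)-c(q)|\}\le\ell\|p-q\|\quad\text{for }p,q\text{ near }\bar p.\tag{6.1}
$$

To see this, note that shifting points downwards shows that $C(\cdot)$ is Lipschitz-like. By Corollary 6.3, only (R) has to be tested. For $y_2>0$, the rank $r(y,p)$ equals $2$ if $s(p)>0$ and $c(p)\le y_1\le c(p)+s(p)y_2$, and it equals $1$ otherwise. On a horizontal line of height $y_2\in(\frac12,\frac32)$, the two ranks thus differ on a set of length at most
$$
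\min\big\{\tfrac32(s(p)+s(q)),\ 2|c(p)-c(q)|+\tfrac32|s(p)-s(q)|\big\}.
$$
So (6.1) implies (R). Conversely, if $c(p)<c(q)$, the ranks differ throughout the disc of radius $\mu/4$ centred at $(c(p)+\mu/4,1)$. So (R) implies (6.1).

In particular, $P$ is Lipschitz stable for $\mathcal D=[0,1]$, $\bar p=0$, $s(p)=p$ and $c\equiv0$. In any representation with continuous data, the normals indexed by $I_{\bar p}(\bar x)$ have rank $1$ at $p=0$ and rank $2$ for small $p>0$. Hence no representation satisfies RCRCQ.

Next take $\mathcal D=\{0\}\cup\{2^{-j},\,2^{-j}+4^{-j}\mid j\ge1\}$ and $s(p)=p$, with $c(2^{-j}+4^{-j})=2^{-j}$ and $c=0$ elsewhere. All parameters other than $0$ are isolated, and $\alpha,\beta$ are finite for $W=B(\bar v,\frac12)$. But (6.1) fails. So convexity cannot simply be omitted from Theorem 6.5.

The second example shows that Theorem 6.4 is strictly stronger than [3, Theorem 6.4].

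**Example 6.8.** Let $\mathcal D=[0,1]$, $\bar p=0$, $\bar v=(0,1)$ and
$$
C(p)=\{x\in\mathbb R^2\mid x_2-x_1\le p,\ \ x_2\le0,\ \ x_2+x_1\le p,\ \ x_2+2x_1\le3p\}.
$$
The normals are constant, so Theorem 6.4 applies. For $p>0$, the four constraints define consecutive edges $E_1,\dots,E_4$, separated by the vertices $(-p,0)$, $(p,0)$ and $(2p,-p)$.

Suppose that some equivalent representation satisfies RCRCQ and is stable. It has no equations: their normals would vanish, because $C(p)$ has interior points. Along a sequence $p\downarrow0$, the edges $E_1$ and $E_4$ are defined by fixed constraints $i_1$ and $i_4$, which are active at $(\bar p,\bar x)=(0,0)$. By RCRCQ, their normals at $\bar p$ are nonzero, so they are positive multiples of $(-1,1)$ and $(2,1)$.

If $|\bar K|=2$, stability places $(0,1)$ in the interior of a normal cone of $C(p)$ for small $p>0$. This is impossible, because $x_2$ is maximized on the whole edge $E_2$. If $\bar K=\{i\}$, stability with $J=\{i,i_1\}$ and $J=\{i,i_4\}$ gives a supporting line of $C(p)$ that meets both $E_1$ and $E_4$. There is no such line. Hence no representation satisfies the hypotheses of [3, Theorem 6.4].

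## 7. Conclusion

The estimate (1.2) is equivalent to the two representation-free conditions (D) and (R). Neither can be dropped. Example 1.1 satisfies (D) but not (R), while $C(p)=\{\sqrt{|p|}\}\subset\mathbb R$ satisfies (R) but not (D). For locally Lipschitz data satisfying RCRCQ, both follow from feasibility.

The constant $K_m$ in Proposition 3.3 comes from a semialgebraic argument, and we have no explicit bound for it. Explicit Lipschitz constants are given by (4.1) under RCRCQ and by Theorem 6.5 on convex parameter sets.

## 8. Appendix

**Lemma 8.1.** *If a ball of radius $s$ in a Hilbert space is covered by $N$ slabs of half-width $\delta$, then $s\le N\delta$.*

*Proof.* Restrict to the finite-dimensional affine space through the centre spanned by the normals of the slabs. Bang's plank theorem [2] states that slabs covering a convex body have total width at least the minimal width of the body. Apply it to closed balls of radii increasing to $s$. ∎

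**Lemma 8.2.** *If a convex set $Q\subset B_\tau\subset\mathbb R^n$ contains no ball of radius greater than $\rho$, then $|Q|\le n\rho|B_\tau|/\tau$.*

*Proof.* We may assume that $Q$ is open and nonempty. The function $\operatorname{dist}(\cdot,\mathbb R^n\setminus Q)$ is concave on $Q$, is at most $\rho$, and has gradient of norm one almost everywhere in $Q$. Its superlevel sets are convex subsets of $B_\tau$. Their surface areas are therefore at most that of $B_\tau$, which is $n|B_\tau|/\tau$. The coarea formula gives the claim. ∎

**Lemma 8.3.** *If $h:\mathbb R^n\to\mathbb R$ has a Lipschitz gradient, then*
$$
\|\nabla h(0)\|\le n\sup_{B_1}|h|+\int_0^1\Big(\frac1{|B_\tau|}\int_{B_\tau}|\Delta h|\Big)d\tau .
$$

*Proof.* First let $h$ be smooth, and put $A(\tau)=|B_1|^{-1}\int_{B_1}\nabla h(\tau y)\,dy$. Then $A(0)=\nabla h(0)$, and the divergence theorem gives $\|A(1)\|\le n\sup_{B_1}|h|$.

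The function $\psi(y)=\frac12(\|y\|^2-\tau^2)$ vanishes on $\partial B_\tau$ and has gradient $y$. Integrating by parts twice,
$$
\tau|B_\tau|A'(\tau)=\int_{B_\tau}\nabla^2h(y)\,y\,dy=-\int_{B_\tau}\psi\,\nabla\Delta h\,dy=\int_{B_\tau}\Delta h(y)\,y\,dy .
$$
Hence $\|A'(\tau)\|\le|B_\tau|^{-1}\int_{B_\tau}|\Delta h|$. Integration over $(0,1)$ gives the claim.

For general $h$, use mollification. The mollified functions and their gradients converge locally uniformly. Their Laplacians are uniformly bounded and converge almost everywhere, so dominated convergence applies. ∎

The last lemma is a form of the classical monotonicity criterion for Dini derivatives.

**Lemma 8.4.** *Let $x:[0,T]\to\mathcal H$ be continuous, and let $[0,T]$ be partitioned into finitely many sets $E_j$. Suppose that*
$$
\limsup_{s\to t,\ s\in E_j\setminus\{t\}}\frac{\|x(s)-x(t)\|}{|s-t|}\le\Lambda
$$
*at every non-isolated point $t$ of every $E_j$. Then $\|x(T)-x(0)\|\le\Lambda T$.*

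*Proof.* The set $Z$ of points that are isolated from the right in their own $E_j$ is countable. Fix $\Lambda'>\Lambda$ and put $\varphi(t)=\|x(t)-x(0)\|-\Lambda't$.

Suppose that $\varphi(T)>0$. Choose $c\in(0,\varphi(T))\setminus\varphi(Z)$, and let $t$ be the last point with $\varphi(t)=c$. Then $\varphi>c$ on $(t,T]$. But $t\notin Z$, so the hypothesis gives some $s>t$ with $\varphi(s)<\varphi(t)$, a contradiction. Thus $\varphi(T)\le0$, and we let $\Lambda'\downarrow\Lambda$. ∎
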